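\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sz}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The MDS reconstruction formula on closed manifolds]{On the convergence of the distance reconstruction formula of multidimensional scaling on closed Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the series that should recover squared distances from the eigenvalues and eigenfunctions of the operator defining multidimensional scaling (MDS). The eigenvalues are ordered by decreasing modulus, and no trace class assumption is made. On every closed Riemannian $3$-manifold the series has uniformly bounded partial sums and converges in every $L^p$ with $p<\infty$. Its sum is the squared distance for generic metrics and for all metrics of constant curvature. However, every closed $3$-manifold carries a metric and a sampling density for which the sum is a different function. In dimension $n\geq4$ we find the optimal bound for the growth of the partial sums and show that it is attained on every closed manifold. On the round $\RP^n$ the series converges uniformly to the squared distance for $n=3,4$ and diverges at every pair of distinct points for $n\ge5$.
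\end{abstract}

\maketitle

\section{Introduction}

Many methods of data analysis try to learn a space from the pairwise distances in a large sample of its points. Among the oldest is \textit{multidimensional scaling} (MDS), which diagonalizes the centred matrix of squared distances. For a finite sample nothing is lost in this step: if the negative eigenvalues are kept along with the positive ones, each squared distance is given back by a finite sum over the spectrum. When the sample grows and fills a manifold, the matrix turns into an integral operator \cite{ABK,KST,LM} and the sum turns into a series. Our subject is what this series actually reconstructs.

\subsection{Reconstruction of distances by MDS}
Let $X$ be a closed connected Riemannian manifold of dimension $n$ with distance $d$, and let $\mu$ be a probability measure on $X$ with a smooth positive density. Put $K(x,y):=-\frac12d^2(x,y)$. The operator $T$ defining MDS acts on $L^2(X,\mu)$ and has the kernel
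\[
K_T(x,y):=K(x,y)-\int K(x,\cdot)\,d\mu-\int K(\cdot,y)\,d\mu+\iint K\,d\mu\,d\mu .
\]
We list its non-zero eigenvalues with multiplicity so that $|\lambda_1|\geq|\lambda_2|\geq\dots$, breaking ties arbitrarily, and choose real orthonormal eigenfunctions $\phi_i$. This is the order that gives the best approximation of $T$ of each rank. The \textit{infinite MDS map} is $\mathcal M(x):=(\sqrt{\lambda_i}\,\phi_i(x))_{\lambda_i>0}$, and the \textit{distance reconstruction formula} reads
\begin{equation}\label{eq:rec}
d^2(x,y)=\lim_{N\to\infty}S_N(x,y),\qquad S_N(x,y):=\sum_{i=1}^N\lambda_i\bigl(\phi_i(x)-\phi_i(y)\bigr)^2 .
\end{equation}

Kroshnin, Stepanov and Trevisan \cite[theorem~4.2]{KST} proved \eqref{eq:rec} almost everywhere when $T$ is trace class, as it is for round spheres \cite{KST,LM}. Ma and Stepanov \cite{MS} showed that this hypothesis fails for the round $\RP^n$ with odd $n>1$. Their main theorem says that in this case $T$ is not trace class, that $\|\mathcal M(x)-\mathcal M(y)\|_2=\infty$ on a set of positive measure, and that the reconstruction formula does not hold almost everywhere. The last assertion is derived from the divergence of the sum of the positive terms. It therefore concerns absolute convergence, and leaves open whether the positive and negative terms of $S_N$ compensate each other.

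\subsection{Questions and results}
This leads to two questions about manifolds whose operator $T$ need not be trace class.
\begin{itemize}
\item[(Q1)] Does $S_N$ converge, and if not, how fast can it grow?
\item[(Q2)] If $S_N$ converges, is its limit $d^2$?
\end{itemize}
Our main result, Theorem~\ref{th:main}, applies to every $(X,d,\mu)$ as above with $n\geq3$. It provides a bounded function $A$ on $X$, which we call the \textit{defect}, such that
\[
|\lambda_N|^{\frac{n-3}{n+3}}\bigl(S_N(x,y)-d^2(x,y)\bigr)\longrightarrow A(x)+A(y)
\]
in every $L^p$ with $p<\infty$, the left-hand side being uniformly bounded. In particular, \emph{in dimension three the series always converges}.

The defect vanishes for generic metrics and for metrics of constant curvature, whatever the density. For these metrics \eqref{eq:rec} is thus true in dimension three (Corollary~\ref{cor:three}). Nevertheless the answer to (Q2) is negative: \emph{every} closed manifold of dimension $n\ge3$ carries a metric and a density with $A\neq0$ (Theorem~\ref{th:defect}). For $n=3$ the series then converges to a wrong function, and for $n\geq4$ it diverges at the largest possible rate. In these examples $T$ is not trace class and the MDS distance is infinite on a set of positive measure. So the three phenomena of \cite{MS} occur on all manifolds of dimension at least three, and here cancellation does not rescue \eqref{eq:rec}.

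For the round $\RP^n$ we settle all dimensions $n\geq3$ and all pairs of points (Theorem~\ref{th:proj}). The MDS distance between any two distinct points is infinite, and for $n\geq5$ the series diverges at every such pair. For $n=3,4$, on the other hand, \eqref{eq:rec} holds uniformly. The failure found in \cite{MS} for $\RP^3$ is therefore only a failure of absolute convergence.

Two limitations should be kept in mind. On a general manifold we obtain almost everywhere convergence only along subsequences. Also, the measures in Theorem~\ref{th:defect} have smooth positive densities but are not the Riemannian volume.

The proof replaces $T$ by a finite sum of Fourier integral operators attached to the cut locus, up to errors of small norm or small rank. This kind of approximation goes back to Birman and Solomyak \cite{BS}. The reduction of traces of Fourier integral operators to fixed point sets is known from local Weyl laws, see \cite{Zel} and \cite[section~6]{JSS}, and our condition for $A=0$ is modelled on the non-periodicity condition of \cite{DG}. Local averaging of the kernel on the diagonal was used in \cite[lemma~4.1]{KST}. The examples use the classical Herglotz--Wiechert inversion of travel times in a layered medium.

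\section{Notation and preliminaries}

From now on $n\geq3$. We write $dx$ for the Riemannian volume and $\mu=b^2dx$. Scalar products and the norm $\|\cdot\|_2$ of functions refer to $L^2(X,dx)$. Multiplication by $b$ identifies $T$ with the operator on $L^2(X,dx)$ whose kernel and eigenfunctions are
\[
k(x,y):=b(x)b(y)K_T(x,y),\qquad e_i:=b\phi_i .
\]
This operator makes sense for every smooth $b\geq0$ with $\|b\|_2=1$, and we allow such $b$ in auxiliary statements. The constants $C$ are uniform for $b$ in bounded subsets of $C^\infty(X)$. An operator and its kernel are often denoted by the same letter. For operators, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$ are the Hilbert--Schmidt and trace norms. For a small parameter $h>0$ we put
\[
\eps:=h^{(n+3)/2},\qquad B_h:=T/\eps,\qquad t_i:=\lambda_i/\eps,\qquad \alpha:=\frac{n-3}{n+3},
\]
so that $h^n/\eps=\eps^\alpha\le1$ and $h^n/\eps^2=h^{-3}$.

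\subsection{Review on cut loci}
The kernel $K$ is Lipschitz, and it is smooth outside the closed set of pairs of mutual cut points. In local coordinates $K(\cdot,y)$ is semiconvex, uniformly in $y$.

A cut pair is \textit{regular} if it is joined by exactly two minimizing geodesics and is conjugate along neither. Near such a pair $d=\min(d_1,d_2)$ with smooth $d_1,d_2$, which depend smoothly on smooth variations of the metric. The nearby cut pairs are regular and form the zero set of $f:=d_1-d_2$. We have $\partial_xf\ne0$, $\partial_yf\neq0$ and
\begin{equation}\label{eq:crease}
K=-\tfrac14(d_1^2+d_2^2)+\tfrac14(d_1+d_2)|f| .
\end{equation}
The remaining cut pairs form a closed symmetric set $\mathcal S\subset X\times X$. We use the following known fact: \emph{for each $y$, the set $\{x:(x,y)\in\mathcal S\}$ has zero $(n-1)$-dimensional Hausdorff measure}; see \cite{Heb} or \cite[theorem~2.2]{AG}.

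The regular cut pairs define a symmetric homogeneous canonical relation on $T^*X\setminus0$,
\[
\Lambda:=\{(x,\tau\partial_xf;\,y,-\tau\partial_yf):\ f(x,y)=0,\ \tau\neq0\}.
\]
As for any canonical relation, its two projections to $T^*X$ have the same critical points. Away from these, $\Lambda$ is covered by the graphs of countably many homogeneous canonical transformations between small open cones. We call them \textit{branches}.

\begin{definition}
A metric satisfies the parity condition if the covectors fixed by some composition of an odd number of branches form a null set in $T^*X$.
\end{definition}

\subsection{Review on semiclassical operators}
We use the standard calculus of \cite{Zw,GS}. Fix $\chi\in C_c^\infty(\R)$ with $0\leq\chi\leq1$ and $\chi=1$ on $[-1,1]$, and let $\Pi_h:=\chi(-h^2\Delta)$. This is a semiclassical pseudodifferential operator of rank $O(h^{-n})$, microlocally equal to the identity near the zero section \cite[chapter~14]{Zw}. Up to $O(h^\infty)$, its kernel $\rho_x^h(y)$ is locally $h^{-n}$ times a Schwartz function of $(x-y)/h$ with integral one and zero first moments. Hence
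\begin{equation}\label{eq:jackson}
\|\rho^h_x\|_2\leq Ch^{-n/2},\qquad \|(1-\Pi_h)u\|_\infty\leq Ch^s\|u\|_{C^s}\quad(s=\tfrac12,\tfrac32),
\end{equation}
where $C^{3/2}=C^{1,1/2}$.

A homogeneous canonical transformation $\varkappa$ is locally given, in suitable coordinates $y$, by $\varkappa(\partial_\eta S,\eta)=(x,\partial_xS)$ with $S(x,\eta)$ homogeneous of degree one in $\eta$ \cite[section~25.3]{Hor}. We say that a family of operators is \textit{associated with} $\varkappa$ if, up to $O(h^\infty)$, its kernel is a finite sum of terms
\begin{equation}\label{eq:fio}
h^{-n}\int e^{i(S(x,\eta)-y\cdot\eta)/h}a(x,y,\eta;h)\,d\eta ,
\end{equation}
where $a\sim a_0+ha_1+\cdots$ is supported in a fixed compact subset of $\{\eta\neq0\}$. By the equivalence of phase functions, these are the compactly microlocalized Fourier integral operators of order zero for $\varkappa$ with homogeneous phases. Such families are uniformly bounded on $L^2$, and a product of them is associated with the composition of the transformations.

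The size of a family of operators $E=(E_h)$ will be measured by the infimum $\sz E$ of those $\delta>0$ for which, for all small $h$, the operator $E_h$ is the sum of an operator of norm at most $\delta$ and one of rank at most $\delta h^{-n}$. This quantity is subadditive and invariant under taking adjoints. Multiplication by a bounded family increases it at most by a constant factor. Counting the singular values larger than $\delta$ gives
\begin{equation}\label{eq:cheb}
\sz E^3\leq\limsup_{h\to0}h^n\|E_h\|_{HS}^2 .
\end{equation}

\begin{lemma}\label{lem:stab}
Fix $F\in C_c(\R)$ and $R\geq1$. For self-adjoint families $E,E'$,
\[
\limsup_{h\to0}h^n\bigl\|\Pi_{h/R}\bigl(F(E_h)-F(E_h')\bigr)\bigr\|_1\longrightarrow0\qquad\text{as }\sz{E-E'}\to0 .
\]
\end{lemma}

\begin{proof}
The function $F$ is a uniform limit of linear combinations of functions $(t-z)^{-1}$ with $z\notin\R$. By the resolvent identity, $\sz{F(E)-F(E')}\to0$ as $\sz{E-E'}\to0$. If $\sz{F(E)-F(E')}<\delta$, the upper limit in question is at most $CR^n\delta+\delta(2\|F\|_\infty+\delta)$.
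\end{proof}

\section{The reconstruction series for closed connected manifolds}

\subsection{Uniform bounds}
The exponent in the definition of $\eps$ comes from the following regularity property.

\begin{lemma}\label{lem:reg}
The operators $K$ and $T$ are bounded from $L^2(X,dx)$ to $C^{3/2}(X)$.
\end{lemma}

\begin{proof}
By semiconvexity $\Delta K(x,\cdot)\geq-C$ as a distribution. Its integral is zero, so it is a measure of uniformly bounded mass. For $w:=K(x,\cdot)-K(x',\cdot)$, integration by parts (after smoothing by the heat semigroup) gives
\[
\|\nabla w\|_2^2\leq\|w\|_\infty\,|\Delta w|(X)\leq Cd(x,x').
\]
If $y$ is not a cut point of $x$, the time one geodesic flow sends $(y,\nabla_yK(x,y))$ to $(x,-\nabla_xK(x,y))$. This map is Lipschitz on compact subsets of $TX$. So for $x,x'$ in a chart and almost every $y$,
\[
|\partial_xK(x,y)-\partial_xK(x',y)|\leq C|\nabla w(y)| .
\]
Differentiating under the integral, we get $|\partial(Ku)(x)-\partial(Ku)(x')|\leq Cd(x,x')^{1/2}\|u\|_2$. Finally, $Tu=b\,\bigl(K(bu-\langle u,b\rangle b^2)+c\bigr)$ with a constant $|c|\le C\|u\|_2$.
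\end{proof}

In particular $T$ has infinite rank when $b>0$. Otherwise $d^2(\cdot,y)$ would be of class $C^1$, which is false at a point farthest from $y$.

Let $r_x^h(y)$ be the kernel of $(1-\Pi_h)T$. By \eqref{eq:jackson}, Lemma~\ref{lem:reg} and the Lipschitz continuity of $k$,
\begin{equation}\label{eq:r}
\|r^h_x\|_2\leq Ch^{3/2},\qquad\|r^h_x\|_\infty\leq Ch^{1/2}.
\end{equation}
Call a real function $F\in C_c(\R)$ \textit{admissible} if $F(t)=ct$ near zero for some $c\in\R$. Then $h^nF(B_h)$ has the continuous kernel
\[
D_h^F(x,y):=h^n\Bigl(c\,\eps^{-1}k(x,y)+\sum_i(F(t_i)-ct_i)e_i(x)e_i(y)\Bigr),
\]
in which the sum is finite.

\begin{lemma}\label{lem:unif}
For all $x,y\in X$, all $R\geq1$ and every admissible $F$,
\begin{gather}
h^n\sum_i\min(1,t_i^2)\,e_i(x)^2\leq C,\label{eq:local}\\
|D_h^F(x,y)|\leq C_F,\qquad|((1-\Pi_{h/R})D_h^F)(x,y)|\leq C_FR^{-1/2}.\label{eq:tail}
\end{gather}
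\end{lemma}

\begin{proof}
We have $\langle r^h_x,e_i\rangle=\lambda_i(e_i(x)-\langle\rho^h_x,e_i\rangle)$. Therefore
\[
\min(1,|t_i|)\,|e_i(x)|\leq|\langle\rho_x^h,e_i\rangle|+\eps^{-1}|\langle r^h_x,e_i\rangle| ,
\]
and \eqref{eq:local} follows from Bessel's inequality, \eqref{eq:jackson} and \eqref{eq:r}.

The function $G(t):=F(t)/t-c$ is bounded and vanishes near zero, and
\[
((1-\Pi_{h/R})D_h^F)(x,y)=\frac{h^n}{\eps}\Bigl(c\,r_x^{h/R}(y)+\sum_iG(t_i)\langle r_x^{h/R},e_i\rangle e_i(y)\Bigr).
\]
By \eqref{eq:r} the first term contributes $O(R^{-1/2})$. By \eqref{eq:local} the second contributes at most $C_Fh^n\eps^{-1}(h/R)^{3/2}h^{-n/2}=C_FR^{-3/2}$. It remains to observe that
\[
(\Pi_hD_h^F)(x,y)=h^n\langle F(B_h)\rho_x^h,\rho_y^h\rangle+h^n\eps^{-1}\langle(c+G(B_h))\rho^h_x,r_y^h\rangle
\]
is bounded, again by \eqref{eq:jackson} and \eqref{eq:r}.
\end{proof}

\subsection{Reduction to the regular part of the cut locus}
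The set $\mathcal S$ may be very irregular, but it can be discarded at the scale we need. For a kernel $E$ independent of $h$ put
\[
\mathcal J(E):=\limsup_{h\to0}h^{-3}\|(1-\Pi_h)E\|_{HS}^2 .
\]
By \eqref{eq:cheb} and the rank bound for $\Pi_h$, for every $R>0$ we have
\begin{equation}\label{eq:split}
\sz{(1-\Pi_{h/R})E/\eps}\leq\mathcal J(E)^{1/3}/R,\qquad\sz{\Pi_{h/R}E/\eps}\leq CR^n .
\end{equation}

\begin{lemma}\label{lem:jump}
For $\theta\in C^\infty(X\times X)$ the product kernel $\theta K$ satisfies $\mathcal J(\theta K)<\infty$. If smooth functions $\theta_j$ are uniformly bounded and tend to zero pointwise outside $\mathcal S$, then $\sz{\theta_jK/\eps}\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:split}, for the second claim it suffices to prove $\mathcal J(\theta_jK)\to0$. Using a partition of unity, we may assume that all the functions $u:=\theta(\cdot,y)K(\cdot,y)$ are supported in one coordinate ball. Write $\delta_v^2u:=u(\cdot+v)-2u+u(\cdot-v)$, and let $u_h$ be the convolution of $u$ with an even mollifier of radius $h$. Both $u-u_h$ and $h^2\partial^2u_h$ are integrals of $\delta^2_{hv}u$ over $|v|\leq1$ with bounded weights. Hence
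\[
\|(1-\Pi_h)u\|_2^2\leq2\|u-u_h\|_2^2+2h^4\|\Delta u_h\|_2^2\leq C\int_{|v|\leq1}\|\delta_{hv}^2u\|_2^2\,dv+O(h^4).
\]

Let $\varphi$ be the restriction of $u$ to a line parallel to $v$. By semiconvexity, $\varphi''$ is a measure whose mass is bounded uniformly in $y$ and in the line. We have $\delta_h^2\varphi(t)=\int(h-|t-s|)_+\,d\varphi''(s)$. If $\zeta$ denotes the convolution square of $(1-|t|)_+$, it follows that
\[
h^{-3}\int|\delta_h^2\varphi|^2dt=\iint\zeta\Bigl(\frac{s-s'}h\Bigr)d\varphi''(s)\,d\varphi''(s')\longrightarrow\zeta(0)\sum_s\varphi''(\{s\})^2
\]
boundedly. Thus $\mathcal J(\theta K)$ is at most a constant times the integral, over $y$, $v$ and the lines parallel to $v$, of $\sum_x\theta(x,y)^2j(x)^2$. Here $j(x)$ is the jump at $x$ of the derivative of $K(\cdot,y)$ along the line, and $\sum_xj(x)^2\leq C$. This proves the first claim.

For fixed $y$ and $v$, almost every line misses $\{x:(x,y)\in\mathcal S\}$, since this set projects to a null set in $v^\perp$. The second claim follows by dominated convergence.
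\end{proof}

\begin{lemma}\label{lem:approx}
There are self-adjoint families $B'$ with $\sz{B-B'}$ arbitrarily small, each of which is a finite sum of families associated with branches.
\end{lemma}

\begin{proof}
The kernels $k$ and $b(x)b(y)K(x,y)$ differ by a kernel of finite rank. By Lemma~\ref{lem:jump} we may therefore replace $T$ by $L(x,y):=\theta(x,y)b(x)b(y)K(x,y)$, where $\theta$ is a smooth symmetric cutoff vanishing near $\mathcal S$. Let $\mathcal N\subset T^*X$ consist of the zero section and the critical values of the projections of the part of $\Lambda$ over $\operatorname{supp}\theta$. This is a closed conic set, and it is null by Sard's theorem.

Given $R$ and $\delta$, take a pseudodifferential operator $\Psi$ with principal symbol in $[0,1]$ and compact microsupport of volume less than $\delta$, microlocally equal to the identity near $\mathcal N\cap\operatorname{supp}\chi(|\xi|^2/R^2)$. Let $Q$ be the self-adjoint part of $\Pi_{h/R}(1-\Psi)$. Its microsupport is compact and disjoint from $\mathcal N$, and $\|Q\|\le2$ for small $h$.

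Up to $O(h^\infty)$ in norm, $\Pi_{h/R}-Q$ has rank at most $C\delta h^{-n}$. Indeed, let $\Psi'$ be self-adjoint, microlocally the identity near the microsupport of $\Psi$, and such that $\|\Psi'\|_{HS}^2\leq C\delta h^{-n}$. Its spectral projector $E$ for $[\frac12,\infty)$ has rank at most $4C\delta h^{-n}$, and
\[
\|(1-E)(\Pi_{h/R}-Q)\|\leq2\|(1-\Psi')(\Pi_{h/R}-Q)\|=O(h^\infty).
\]
Put $B':=QLQ/\eps$. From $L-QLQ=(1-Q)L+QL(1-Q)$ and \eqref{eq:split} we get
\[
\sz{L/\eps-B'}\leq C\bigl(\mathcal J(L)^{1/3}/R+\delta\bigr),
\]
which is as small as we wish.

By \eqref{eq:crease}, $L$ is a smooth kernel plus finitely many terms $a|f|$ with $a$ smooth and compactly supported. The smooth kernel contributes $O(h^\infty)$ to $B'$. The Fourier transform of $|t|$ is the finite part of $-2\tau^{-2}$, so
\[
\eps^{-1}a|f|=-\frac1\pi\,h^{-(n+1)/2}\ \mathrm{f.p.}\!\int e^{i\tau f(x,y)/h}\,a(x,y)\,\tau^{-2}d\tau .
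\]
The microsupport of $Q$ is compact and misses the zero section, while $\partial_xf$ and $\partial_yf$ do not vanish. After composing with $Q$ we may thus insert a cutoff to a compact subset of $\{\tau\neq0\}$, at the cost of $O(h^\infty)$. The result is a Fourier integral operator of order zero for $\Lambda$ with a homogeneous phase. It is microlocalized in a compact set free of critical points of the projections. A microlocal partition of unity completes the proof.
\end{proof}

\subsection{The limit of the partial sums}

\begin{proposition}\label{prop:diag}
For every admissible $F$, the functions $D_h^F(x,x)$ converge in $L^1(X)$ as $h\to0$. The limit $D^F\in L^1(X)$ depends continuously on $b\in C^\infty(X)$. If $F$ is odd and the parity condition holds, then $D^F=0$.
\end{proposition}

\begin{proof}
Let $U_h$ be a kernel of the form \eqref{eq:fio}. Put $\psi(x,\eta):=S(x,\eta)-y(x)\cdot\eta$, where $y(x)$ denotes the $y$-coordinates of the point $x$. This function is homogeneous of degree one in $\eta$. By the Riemann--Lebesgue lemma on each ray,
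\[
h^nU_h(x,x)\longrightarrow\int_{\{\eta:\,\psi(x,\eta)=0\}}a_0(x,y(x),\eta)\,d\eta
\]
boundedly, for every $x$. At almost every zero of $\psi$ we have $d\psi=0$, which says that $\varkappa$ fixes $(x,\partial_xS)$. The map $(x,\eta)\mapsto(x,\partial_xS)$ is a local diffeomorphism. So the limit vanishes almost everywhere if the fixed points of $\varkappa$ form a null set.

Let $B'$ be as in Lemma~\ref{lem:approx} and let $P$ be a polynomial with $P(0)=0$. By the above, $h^n(\Pi_{h/R}P(B_h'))(x,x)$ converges in $L^1$. The limit is zero if $P$ is odd and the parity condition holds.

The $L^1$ norm of the diagonal of a continuous kernel is at most its trace norm. If $I$ is a compact interval containing the spectra of the $B_h'$, then \eqref{eq:tail} gives
\begin{equation}\label{eq:three}
\begin{aligned}
\int\bigl|D_h^F(x,x)&-h^n(\Pi_{h/R}P(B'_h))(x,x)\bigr|\,dx\\
&\leq C_FR^{-1/2}+h^n\bigl\|\Pi_{h/R}(F(B_h)-F(B_h'))\bigr\|_1+CR^n\sup_I|F-P| .
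\end{aligned}
\end{equation}
Choose first $R$, then $B'$ by Lemmas~\ref{lem:stab} and~\ref{lem:approx}, and then $P$, odd if $F$ is odd. This makes the upper limit of the right-hand side arbitrarily small, which proves the first and the last assertion.

If $b_j\to b$ in $C^\infty$, the corresponding families satisfy $\sz{B^{(j)}-B}\to0$ by Lemma~\ref{lem:jump}. Continuity follows from \eqref{eq:tail} and Lemma~\ref{lem:stab}.
\end{proof}

Applying the proposition to functions vanishing near zero, we see that the measures $h^n\sum_i\delta_{t_i}$ converge vaguely on $\R\setminus\{0\}$. Replacing $\eps$ by $s\eps$ shows that the limit $\omega$ satisfies $\omega(sE)=s^{-2n/(n+3)}\omega(E)$ for $s>0$. So on each half-line $\omega$ has a power density, with a coefficient bounded by \eqref{eq:local}. Consequently
\begin{equation}\label{eq:window}
\limsup_{h\to0}h^n\#\{i:1\leq|t_i|\leq1+\delta\}\leq C\delta .
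\end{equation}
Let $F_\delta$ be odd and continuous, with $|F_\delta|\leq1$, equal to $t$ for $|t|\leq1$ and to zero for $|t|\geq1+\delta$. By \eqref{eq:window}, the functions $D^{F_\delta}$ converge in $L^1$ as $\delta\to0$ to a function $D$, and
\begin{equation}\label{eq:D}
\|D-D^{F_\delta}\|_{L^1}\leq C\delta .
\end{equation}
In particular $D$ also depends continuously on $b$. We arrive at the main result.

\begin{theorem}\label{th:main}
Let $X$ be a closed connected Riemannian manifold of dimension $n\geq3$, let $\mu$ be a probability measure with a smooth positive density, and let $\alpha=(n-3)/(n+3)$. Then
\[
|S_N(x,y)-d^2(x,y)|\leq C|\lambda_N|^{-\alpha}\qquad\text{for all $N$ and all }x,y\in X .
\]
Moreover, there is $A\in L^\infty(X)$, independent of the choice of eigenfunctions and of the breaking of ties, such that
\[
|\lambda_N|^{\alpha}\bigl(S_N(x,y)-d^2(x,y)\bigr)\longrightarrow A(x)+A(y)\qquad\text{in }L^p(\mu\otimes\mu)\text{ for all }p<\infty .
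\]
If the metric satisfies the parity condition, then $A=0$.
\end{theorem}

\begin{proof}
Put $k_N(x,y):=k(x,y)-\sum_{i\leq N}\lambda_ie_i(x)e_i(y)$. Since $d^2(x,y)=K_T(x,x)+K_T(y,y)-2K_T(x,y)$, we have
\[
d^2(x,y)-S_N(x,y)=\frac{k_N(x,x)}{b(x)^2}+\frac{k_N(y,y)}{b(y)^2}-\frac{2k_N(x,y)}{b(x)b(y)} .
\]
Choose $h$ so that $\eps=|\lambda_N|$. Then
\[
\eps^\alpha k_N(x,y)=D_h^{F_\delta}(x,y)-h^n\sum_{i\leq N}F_\delta(t_i)e_i(x)e_i(y),
\]
and only indices with $1\leq|t_i|\leq1+\delta$ contribute to the sum. Lemma~\ref{lem:unif} with $\delta=1$ shows that $\eps^\alpha k_N$ is uniformly bounded. By Proposition~\ref{prop:diag}, \eqref{eq:window} and \eqref{eq:D}, we have $\eps^\alpha k_N(x,x)\to D(x)$ in $L^1(X)$. Finally, $k_N\to0$ in $L^2(X\times X)$.

The assertions follow with $A:=-D/b^2$, because a uniformly bounded sequence converging in $L^1$ converges in every $L^p$ with $p<\infty$.
\end{proof}

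\section{MDS for particular classes of metrics}

\subsection{Generic metrics and space forms}

\begin{proposition}\label{prop:parity}
On a closed manifold, the parity condition holds for every metric of constant sectional curvature, and for a residual set of metrics in the $C^\infty$ topology.
\end{proposition}

\begin{proof}
\textit{Constant curvature.} Realize the universal cover in $\R^{n+1}$ as a sphere, a hyperboloid or an affine hyperplane, so that the isometries are linear. Locally the regular cut pairs are those for which $x$ is equidistant from $y$ and $\gamma y$, where $\gamma$ is a deck transformation. In all three geometries this equation reads $\beta(x,y)=0$ with a bilinear form $\beta$ on $\R^{n+1}$. In the flat case this is because $|x-y|^2-|x-\gamma y|^2$ is affine in each variable.

A covector at $x$ determines a linear hyperplane $H\ni x$. If it is related by $\Lambda$ to a covector at $y$ with hyperplane $H'$, then $H=\ker\beta(\cdot,y)$ and $H'=\ker\beta(x,\cdot)$. On a branch $H$ ranges over an open set, so $\beta$ is non-degenerate. Thus $y$ depends only on $H$, and $H'$ depends only on $x$. After an odd number of given branches, the base point is a function of the initial hyperplane alone. For each $H$, at most one $x\in H$ can therefore carry a fixed covector, and Fubini's theorem applies.

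\textit{Generic metrics.} By a \textit{simple cycle} we mean covectors $(x_j,\xi_j)$, $j\in\mathbb Z/m$, with $m\geq3$ and distinct base points, such that consecutive ones are related by $\Lambda$.

Suppose that the parity condition fails. Let $m$ be the least odd number for which some composition of $m$ branches has a fixed point set of positive measure. Then $m\geq3$, since no point is its own cut point. The intermediate covectors $(x_j,\xi_j)$ are local diffeomorphisms of the initial one, and the forms $\xi_j\,dx_j$ all coincide. If $x_i=x_j$, with $0\le i<j<m$, on a set of fixed points of positive measure, then $dx_i=dx_j$ at its density points, and hence $\xi_i=\xi_j$ there. The cycle then splits into two shorter ones, one of odd length, contrary to the choice of $m$. So the base points of simple cycles do not form a null set.

For a residual set of metrics there are only countably many closed geodesics, by the bumpy metric theorem \cite{An}. It therefore suffices to show that, generically, the base points of every simple cycle lie on a closed geodesic.

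Given a simple cycle, let $\gamma_j,\gamma_j'$ be the minimizing geodesics from $x_j$ to $x_{j+1}$, and let $f_j$ be the difference of their length functions. We label them so that the parameters $\tau_j$ in the definition of $\Lambda$ are positive. For nearby metrics $g$, the nearby cycles correspond to the critical points $c=(x_j,\tau_j)_j$ of
\[
\Phi_g(c):=\sum_j\tau_jf_j(x_j,x_{j+1}),
\]
and $\Phi_g$ vanishes at these points. Let $\vartheta:=\sum_j\tau_j([\gamma_j]-[\gamma_j'])$, where $[\gamma]$ is the arc length measure on $\gamma$.

Assume first that $\vartheta=0$. The four segments with an end at $x_j$ leave it in distinct directions, because each stops at its cut point and $x_{j-1}\neq x_{j+1}$. Any other segment through $x_j$ gives equal weights to two opposite directions. Hence the four segments must form two opposite pairs with equal weights within each pair. The positive weights belong to $\gamma_{j-1}$ and $\gamma_j$, so these join smoothly. Thus the $\gamma_j$ form a closed geodesic.

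Assume now that $\vartheta\neq0$, and choose $\psi\in C^\infty(X)$ with $\int\psi\,d\vartheta\neq0$. By the first variation formula, this integral is the derivative of $\Phi_{e^{2t\psi}g}(c)$ at $t=0$. The derivative stays non-zero for $g$ in an open neighbourhood $\mathcal U$ of the given metric and $c$ near a compact neighbourhood $\mathcal V$ of the given cycle. For $g\in\mathcal U$ and small $t$, the equation $\Phi_{e^{2t\psi}g}(c)=0$ then defines a smooth hypersurface in the variables $(t,c)$. The cycles are the critical points of the function $t$ on it. By Sard's theorem, for almost every small $t$ there is no cycle in $\mathcal V$. So the relatively closed set of metrics in $\mathcal U$ with a cycle in $\mathcal V$ is nowhere dense. By second countability, countably many sets $\mathcal U\times\mathcal V$ cover all pairs consisting of a metric and a simple cycle with $\vartheta\neq0$. This completes the proof.
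\end{proof}

Together with Theorem~\ref{th:main}, this gives the following statement.

\begin{corollary}\label{cor:three}
Let $X$ be a closed connected $3$-manifold. For a residual set of metrics on $X$, and for every metric of constant curvature, the reconstruction formula \eqref{eq:rec} holds for every smooth positive density in every $L^p(\mu\otimes\mu)$ with $p<\infty$. The partial sums are uniformly bounded.
\end{corollary}

\subsection{Metrics with a non-zero defect}
We now construct three small flat balls between which the distance is translation invariant, and for which three branches compose to the identity.

\subsubsection{Prescribing the distance between two flat balls}
Write $z=(z',t)\in\R^{n-1}\times\R$ and $r=|z'|$. A \textit{front} at a point $z_*$ with $r_*>0$ is a germ of a smooth function $u(r,t)$ with $|\nabla u|=1$, $u_r>0$ and $u_t>0$. At $z_*$ its Hessian in the $(r,t)$-plane is $\kappa(u)\,\nu\otimes\nu$, where $\nu=(u_t,-u_r)$ and $\kappa(u)\in\R$. If $\kappa(u)\neq0$, the Legendre transform in $r$ and uniqueness for the eikonal equation give
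\begin{equation}\label{eq:front}
u(r,t)=\operatorname*{crit}_J\Bigl(Jr+(t-t_*)\sqrt{1-J^2}+W(J)\Bigr)
\end{equation}
with a germ $W$ at $J_*=u_r(z_*)$. Here
\[
r_*=-W'(J_*),\qquad u(z_*)=J_*r_*+W(J_*),\qquad1/\kappa(u)=-(1-J_*^2)W''(J_*).
\]

A \textit{tube realizing} $u$ is a geodesic segment without conjugate points in an oriented Riemannian $n$-manifold, together with isometric Euclidean charts near its two ends. We require that the coordinates of the ends differ by $z_*$, and that the nearby geodesic from $x$ to $y$ have length $u(y-x)$. The tube is \textit{direct} if the two charts have the same orientation, and \textit{reversing} otherwise.

We obtain tubes from metrics $m(s)^2ds^2+a(s)^2|dz'|^2$ with $a=1$ near the levels of both ends. Along a unit speed geodesic the momentum $a^2\dot z'$ is constant; let $J\in(0,1)$ be its length. We use two kinds of geodesics: those along which $s$ increases with $a>J$, and those with exactly one turning point, at which $a=J$ and $a'\neq0$. Put
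\[
W(J):=\int\sqrt{1-J^2/a^2}\;m\,|ds| ,
\]
where the integral is taken along the geodesic with momentum $J$ between the two given end levels. The horizontal displacement of this geodesic is $-W'(J)$, and its length is $W-JW'$. Prolonging it at either end by a vertical distance $t$ adds $t\sqrt{1-J^2}$ to $W$. Near each end take as coordinates $z'$ and the vertical arc length, oriented in the direction of motion. The length function is then \eqref{eq:front}, and $t_*$ can be given any value by translating a chart. The charts have the same orientation for the first kind of geodesic and opposite orientations for the second.

It remains to examine conjugate points. The geodesic lies in a totally geodesic vertical plane. The Jacobi fields normal to this plane that vanish at the initial point come from rotations about the vertical line through that point, and they never vanish again. Within the plane, the normal component $j_0$ of the horizontal Killing field is a Jacobi field with $|j_0|=\sqrt{a^2-J^2}$. For the first kind it has no zeros, so there are no conjugate points. For the second kind, let $j$ be the normal Jacobi field obtained by varying $J$. The quotient $j/j_0$ is the $J$-derivative of the horizontal displacement up to the current level. Since the Wronskian is constant, this quotient increases from $0$ to $+\infty$ before the turning point, and from $-\infty$ to $-W''(J)$ after it. So there are no conjugate points if $W''(J)>0$.

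\begin{lemma}\label{lem:abel}
Every front $u$ with $\kappa(u)<0$ and $u(z_*)>r_*$ is realized by a reversing tube.
\end{lemma}

\begin{proof}
Write $W(J)=V(J^2)$ and $q_*=J_*^2$. The assumptions give $W''(J_*)>0$ and $V(q_*)>0>V'(q_*)$. Choose a smooth $a>0$ on $[-2,1]$ with $a=1$ near $0$, $a\geq1$ on $[-1,1]$, $a'>0$ on $[-2,-1]$ and $a(-2)<J_*$. We take $M:=a(-1)^2-q_*$ so large that the jet $(V,V',V'')(q_*)$ lies in the open wedge
\[
\mathcal W:=\{(v_0,v_1,v_2):0<v_0<-2Mv_1\}.
\]
For $\eta>0$ and $\varphi\in C_c^\infty\bigl((a(-2)^2,a(-1)^2)\bigr)$, put $m:=\eta+a^2a'\varphi(a^2)$ on $[-2,-1]$ and $m:=\eta$ elsewhere. For the geodesics that descend from the level $0$ and return to it, the function $V$ near $q_*$ equals $\eta V_0+\mathcal A\varphi$. Here $V_0$ is a fixed smooth germ and
\[
\mathcal A\varphi(q):=\int(w-q)_+^{1/2}\varphi(w)\,dw .
\]
We have to obtain the prescribed germ $V$ while keeping $m>0$.

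The $2$-jets of $\mathcal A\varphi$ at $q_*$ with $\varphi\geq0$ form a convex cone. Concentrating $\varphi$ at $q_*+s$, we see that its closure contains $(s^{1/2},-\frac12s^{-1/2},-\frac14s^{-3/2})$ for $0<s<M$. Rescaling and letting $s\to0$, we see that it contains $(0,0,-1)$. It also contains $(0,0,1)$: take $\varphi(w)=\delta^{1/2}\varphi_0((w-q_*)/\delta)$, with an even bump function $\varphi_0$ non-increasing on $[0,\infty)$, and let $\delta\to0$. So the closure contains $\mathcal W$, and by convexity so does the cone itself.

Hence, for a fixed small $\eta$, there is $\varphi_1\geq0$ with $V-\eta V_0-\mathcal A\varphi_1=O(|q-q_*|^3)$. Cutting this remainder off at distance $\delta$ from $q_*$, we obtain a function $Z$ with the same germ and with $|Z''|\leq C\delta$. Abel's inversion formula says that
\[
\varphi_2(w):=\frac2\pi\int_w^\infty Z''(q)(q-w)^{-1/2}dq
\]
solves $\mathcal A\varphi_2=Z$. This function is smooth, is $O(\delta^{3/2})$, and vanishes for $w>q_*+\delta$. We may cut it off between $a(-2)^2$ and $q_*$ without changing the germ of $\mathcal A\varphi_2$. For small $\delta$, the choice $\varphi=\varphi_1+\varphi_2$ gives $m>0$.
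\end{proof}

By the signature of a quadratic form we mean the number of its positive eigenvalues minus the number of its negative ones.

\begin{lemma}\label{lem:fronts}
There are fronts $u_1,u_2$ at some point $z_*$, realized by direct tubes, and fronts $v_1,v_2$ at $z_*/2$, realized by reversing tubes, with the following properties.
\begin{itemize}
\item[(i)] All four tubes have length $1$, and the four gradients at the base points are distinct.
\item[(ii)] The hypersurface $\Sigma:=\{u_1=u_2\}$ has a non-degenerate second fundamental form at $z_*$, of signature $\mathsf s\not\equiv2\pmod4$.
\item[(iii)] As germs, $\{v_1=v_2\}=\frac12\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
For $u_2$ we use a geodesic of the first kind, of length $1$ and with $J=\frac12$. We may prescribe $a^{-2}$ along it as any smooth function $\beta\colon[0,1]\to(0,4)$ of arc length that equals $1$ near the ends. Differentiating $W$ gives
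\[
r_*=\frac12\int_0^1\beta,\qquad\frac1{\kappa(u_2)}=\int_0^1\frac{3\beta}{4-\beta}.
\]
We can have $r_*<\frac12$ together with either sign of $\kappa(u_2)-1$. For one sign, take a non-constant $\beta\leq1$. For the other, take a non-constant $\beta$ of mean $1$, use the strict convexity of $3\beta/(4-\beta)$, and decrease $\beta$ slightly. Choose $t_*>0$ so that $|z_*|=1$, and let $u_1(z):=|z|$. This front is realized by a Euclidean segment, and $\kappa(u_1)=1$.

The gradients $p_i:=\nabla u_i(z_*)$ have the distinct radial components $r_*$ and $\frac12$. They are mirror images in the tangent plane of $\Sigma$ and are transversal to it. Let $e$ be the unit tangent to the meridian of $\Sigma$. Then
\begin{equation}\label{eq:meridian}
\operatorname{Hess}(u_1-u_2)(e,e)=\bigl(\kappa(u_1)-\kappa(u_2)\bigr)\bigl(1-(e\cdot p_1)^2\bigr),
\end{equation}
and the last factor is positive. In the $n-2$ directions of rotation the Hessian equals $(r_*-\frac12)/r_*<0$, and there are no mixed terms. So the signature is $3-n$ or $1-n$, as we choose. At least one of these numbers satisfies (ii).

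Take a unit vector $\tilde p_1\neq p_1$ close to $p_1$ in the $(r,t)$-plane, and let $\tilde p_2$ be its mirror image. Let $v_1$ be $1+\varrho$ minus the distance in this plane to the point $z_*/2+\varrho\tilde p_1$. At $z_*/2$ we have $v_1=1$, $\nabla v_1=\tilde p_1$ and $\kappa(v_1)=-1/\varrho$. Let $v_2$ solve the non-characteristic Cauchy problem $|\nabla v_2|=1$, $v_2=v_1$ on $\frac12\Sigma$, with gradient $\tilde p_2$ at $z_*/2$. Then (iii) holds. In the analogue of \eqref{eq:meridian} for $v_1,v_2$, the left-hand side is determined by the curvature of $\frac12\Sigma$ and by $\tilde p_1-\tilde p_2$. So $\kappa(v_1)-\kappa(v_2)$ does not depend on $\varrho$. For small $\varrho$ both $\kappa(v_i)$ are negative, and Lemma~\ref{lem:abel} applies.
\end{proof}

\begin{lemma}\label{lem:glue}
Every closed connected manifold of dimension $n\geq3$ has a smooth metric with three disjoint Euclidean balls, centred at points $x_j$ with coordinates $jz_*/2$, $j=0,1,2$, such that
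\[
d(x,y)=\begin{cases}\min(u_1,u_2)(y-x)&\text{near }(x_0,x_2),\\ \min(v_1,v_2)(y-x)&\text{near }(x_0,x_1)\text{ and near }(x_1,x_2).\end{cases}
\]
\end{lemma}

\begin{proof}
Inside a coordinate ball take three disjoint charts, the one at $x_1$ oriented oppositely to the other two. We join $x_0$ to $x_2$ by the two direct tubes. We join $x_0$ to $x_1$, and $x_1$ to $x_2$, by copies of the two reversing tubes. The directions leaving $x_0$, $x_1$, $x_2$ are respectively
\[
\{p_1,p_2,\tilde p_1,\tilde p_2\},\qquad\{\pm\tilde p_1,\pm\tilde p_2\},\qquad\{-p_1,-p_2,-\tilde p_1,-\tilde p_2\}.
\]
At each vertex they are distinct, by (i) and because the gradients have positive radial components. Since $n\geq3$, the initial segments extend to six arcs forming an embedded graph $\Gamma$. The orientations match, so the identifications given by the end charts extend to diffeomorphisms between thin neighbourhoods of the geodesics and of the arcs. This defines a metric near $\Gamma$, which we extend to a metric $g$ on the manifold.

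Multiply $g$ by a smooth function $\geq1$ that equals $1$ on the $\delta$-neighbourhood of $\Gamma$ and $\delta^{-4}$ outside the $2\delta$-neighbourhood. For the new metric, a minimizing geodesic between two vertices has length at most $1$, so it stays in the $3\delta$-neighbourhood. As $\delta\to0$, such geodesics subconverge uniformly to paths in $\Gamma$ of length at most $1$, that is, to edges. A geodesic without conjugate points is the unique shortest curve among uniformly close curves with the same ends. So for small $\delta$ the minimizing geodesics between the vertices are exactly the edges. The vertices thus form regular cut pairs, and the formula follows.
\end{proof}

\subsubsection{Computation of the defect}

\begin{theorem}\label{th:defect}
Every closed connected manifold of dimension $n\geq3$ carries a smooth metric and a probability measure $\mu$ with a smooth positive density such that $\int A\,d\mu\neq0$. For these data:
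\begin{itemize}
\item[(i)] if $n=3$, then $S_N$ converges in every $L^p$, $p<\infty$, to a function different from $d^2$;
\item[(ii)] if $n\geq4$, then $|S_N|\to\infty$ in measure on a set of positive measure, and the exponent $\alpha$ in Theorem~\ref{th:main} cannot be lowered.
\end{itemize}
In both cases no subsequence of $S_N$ converges to $d^2$ almost everywhere. Moreover, $T$ is not trace class and $\|\mathcal M(x)-\mathcal M(y)\|_2=\infty$ on a set of positive measure.
\end{theorem}

\begin{proof}
Take the metric of Lemma~\ref{lem:glue}. First let $b=b_0+b_1+b_2$, where $b_j\geq0$ is supported in a sufficiently small ball about $x_j$ and $b_j(x_j)>0$. Up to a smooth kernel, $L(x,y):=b(x)K(x,y)b(y)$ is then the kernel of an operator on $L^2(\R^n;\mathbb C^3)$ with entries $b_j\,M_{jl}(-i\partial)\,b_l$. Here $M$ is Hermitian with zero diagonal. For $j<l$ we have $M_{jl}(\xi)=\int K_{jl}(z)e^{iz\cdot\xi}dz$, where $K_{jl}$ is $K$ written as a function of $z=y-x$ and multiplied by a non-negative cutoff near $(l-j)z_*/2$.

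By \eqref{eq:crease}, $K_{jl}$ is a smooth function plus $a|f|$, where $a\geq0$ and $f$ vanishes on $\frac{l-j}2\Sigma$. Thus $M_{jl}$ decays rapidly outside a narrow double cone about the normal of $\Sigma$ at $z_*$. For $\xi$ in this cone, let $z(\xi)$ be the point of $\frac12\Sigma$ with normal $\xi$. Put $H(\xi):=z(\xi)\cdot\xi$, so that $\nabla H=z(\xi)$, and extend $H$ to a smooth real function on $\R^n\setminus0$, homogeneous of degree one. Integrating first across the hypersurface, and then applying stationary phase along it, we find that $e^{-i(l-j)H}M_{jl}$ is for large $\xi$ a classical symbol with principal part
\[
-c_{jl}(\xi)\,e^{\pm i\pi\mathsf s/4},\qquad j<l .
\]
The functions $c_{jl}\geq0$ are homogeneous of degree $-(n+3)/2$ and positive near the axis of the cone. The sign $\pm$ depends on the half of the cone. It does not depend on $j,l$, because the hypersurfaces are positively homothetic.

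Conjugate the operator by the unitary Fourier multiplier $\operatorname{diag}(1,e^{iH},e^{2iH})$. This removes all three oscillating factors at once. By Egorov's theorem we obtain, at high frequencies, a pseudodifferential operator. Its principal symbol $\sigma$ is Hermitian with zero diagonal, and
\[
\sigma_{jl}(x,\xi)=-b_j(x+jz(\xi))\,b_l(x+lz(\xi))\,c_{jl}(\xi)\,e^{\pm i\pi\mathsf s/4},\qquad j<l .
\]
In particular
\begin{equation}\label{eq:det}
\tr\sigma=0,\qquad\det\sigma=-2\,|\sigma_{01}\sigma_{12}\sigma_{02}|\cos(\pi\mathsf s/4).
\end{equation}
By Lemma~\ref{lem:fronts}(ii), the determinant does not change sign and is not identically zero.

We claim that for every admissible $F$,
\begin{equation}\label{eq:szego}
\int_XD^F\,dx=(2\pi)^{-n}\iint\tr F(\sigma(x,\xi))\,dx\,d\xi .
\end{equation}
The integrand on the right is bounded, and it has compact support since $\tr\sigma=0$. Apply \eqref{eq:three} with $B':=QLQ/\eps$ and $Q:=\Pi_{h/R'}-\Pi_{hR'}$. By \eqref{eq:split}, $\sz{B-B'}\to0$ as $R'\to\infty$. In the flat balls, $\Pi_{h/R}$ and $Q$ agree up to $O(h^\infty)$ with Fourier multipliers; denote the symbol of $Q$ by $q(\xi)$. After the conjugation, $B'$ is a compactly microlocalized semiclassical pseudodifferential operator with principal symbol $q^2\sigma$. Hence for a polynomial $P$ with $P(0)=0$,
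\[
h^n\tr\bigl(\Pi_{h/R}P(B_h')\bigr)\longrightarrow(2\pi)^{-n}\iint\chi(|\xi|^2/R^2)\tr P(q^2\sigma)\,dx\,d\xi .
\]
Letting $P\to F$, then $R'\to\infty$, and then $R\to\infty$ proves \eqref{eq:szego}.

By \eqref{eq:D} and dominated convergence, $\int D\,dx$ is given by \eqref{eq:szego} with $F_0(t):=t\,\mathbf 1_{\{|t|\leq1\}}$ in place of $F$. Fix $x$ and a unit vector $\xi$, and let $s_1,s_2,s_3$ be the eigenvalues of $\sigma(x,\xi)$. Using homogeneity and $\sum s_j=0$, we compute
\[
\int_0^\infty\tr F_0(\sigma(x,\varrho\xi))\,\varrho^{n-1}d\varrho=
\begin{cases}-\frac13\sum_js_j\log|s_j|,&n=3,\\[2pt]-\frac2{n-3}\sum_js_j|s_j|^{\alpha},&n\geq4.\end{cases}
\]
If $\det\sigma=0$, these sums vanish. Otherwise the eigenvalues are $\pm(v+w,-v,-w)$ with $v,w>0$, where $\pm$ is the sign of $\det\sigma$. The functions $s\log s$ and $s^{1+\alpha}$, $\alpha>0$, are strictly superadditive on $(0,\infty)$. So the sums have the sign of $\det\sigma$, and \eqref{eq:det} gives $\int D\,dx\neq0$.

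Fix also a non-zero $F\geq0$ in $C_c((0,\infty))$. A non-zero traceless Hermitian matrix has a positive eigenvalue, so \eqref{eq:szego} gives $\int D^Fdx>0$. By continuity in $b$, both conclusions persist when $b$ is replaced by $(b+\delta)/\|b+\delta\|_2$ with a small $\delta>0$. For this positive density, $\int A\,d\mu=-\int D\,dx\neq0$. Assertions (i) and (ii), and the one about subsequences, now follow from Theorem~\ref{th:main}.

Finally, the kernel $D_h^F$ has $L^2$ norm $O(h^{n/2})$ by \eqref{eq:local}. Hence
\[
h^n\sum_iF(t_i)\bigl(\phi_i(x)-\phi_i(y)\bigr)^2\longrightarrow\frac{D^F(x)}{b(x)^2}+\frac{D^F(y)}{b(y)^2}\qquad\text{in }L^1 .
\]
The left-hand side is at most $C\sum_{0<\lambda_i\leq C\eps}\lambda_i(\phi_i(x)-\phi_i(y))^2$. This tends to zero wherever $\|\mathcal M(x)-\mathcal M(y)\|_2<\infty$. So the MDS distance is infinite on a set of positive measure. The integral of its square is $2\sum_{\lambda_i>0}\lambda_i$, and thus $T$ is not trace class.
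\end{proof}

\subsection{Projective spaces}
Let $X=\RP^n$ with the round metric and the normalized volume. Let $P_l$ be the Legendre polynomial of degree $l$ for $\mathbb S^n$, with $P_l(1)=1$. We use the classical formulae (see \cite{Gro,Sz})
\begin{gather}
P_{2k}(0)=(-1)^k\frac{\Gamma(k+\frac12)\Gamma(\frac n2)}{\Gamma(\frac12)\Gamma(k+\frac n2)},\qquad|P_l(\cos\theta)|\leq C(l\sin\theta)^{-(n-1)/2},\label{eq:leg}\\
P_l(\cos\theta)=c_n\int_{-1}^1(\cos\theta+is\sin\theta)^l(1-s^2)^{(n-3)/2}ds .\label{eq:laplace}
\end{gather}
As in \cite{MS}, the Funk--Hecke theorem shows that $T$ acts on the spherical harmonics of degree $2k\geq2$ as the scalar
\[
\ell_k=\frac1v\int_0^{\pi/2}\Bigl(-\frac{\theta^2}2\Bigr)P_{2k}(\cos\theta)\sin^{n-1}\theta\,d\theta,\qquad v:=\int_0^{\pi/2}\sin^{n-1}\theta\,d\theta .
\]
The dimension $m_k$ of this space is a polynomial in $k$ of degree $n-1$. For odd $n$, the signs and the order of magnitude of $\ell_k$ were found in \cite{MS}. We need a finer statement for all $n$.

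\begin{lemma}\label{lem:proj}
The sequence $|\ell_k|$ is strictly decreasing for large $k$, and for some $c>0$,
\[
\ell_km_k=(-1)^{k+1}c\,k^{(n-5)/2}\bigl(1+O(1/k)\bigr).
\]
\end{lemma}

\begin{proof}
For a smooth radial function $u$ on the closed hemisphere, put $I_k(u):=\int_0^{\pi/2}u\,P_{2k}(\cos\theta)\sin^{n-1}\theta\,d\theta$. The function $P_{2k}(\cos\theta)$ is an eigenfunction of $-\Delta$ with eigenvalue $E_k=2k(2k+n-1)$, and its normal derivative vanishes on the equator. Green's formula gives
\[
E_kI_k(u)=u'(\pi/2)P_{2k}(0)-I_k(\Delta u).
\]
Iterating this sufficiently many times, starting from $u=-\theta^2/2$, we obtain
\[
\ell_k=-\frac{\pi P_{2k}(0)}{2vE_k}\bigl(1+O(k^{-2})\bigr).
\]
By \eqref{eq:leg}, this gives the stated asymptotics and $|\ell_{k+1}/\ell_k|=1-\frac{n+3}{2k}+O(k^{-2})$.
\end{proof}

\begin{theorem}\label{th:proj}
For every $n\geq3$, the operator $T$ of the round $\RP^n$ is not trace class, and $\|\mathcal M(x)-\mathcal M(y)\|_2=\infty$ for all $x\neq y$. For $n=3,4$ the reconstruction formula \eqref{eq:rec} holds uniformly on $\RP^n\times\RP^n$. For $n\geq5$ the sequence $S_N(x,y)$ diverges for all $x\neq y$.
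\end{theorem}

\begin{proof}
By Lemma~\ref{lem:proj}, $\sum|\ell_k|m_k=\infty$, and for large $k$ the harmonics of degree $2k$ occupy consecutive places in the series. By the addition theorem their total contribution is
\begin{equation}\label{eq:block}
2\ell_km_k\bigl(1-P_{2k}(\cos\theta)\bigr),\qquad\theta=d(x,y).
\end{equation}
For $x\neq y$ we have $P_{2k}(\cos\theta)\to0$ by \eqref{eq:leg}. So the positive contributions have an infinite sum if $n\geq3$, and the contributions do not tend to zero if $n\geq5$. This proves the first and the last assertion.

Let $n\in\{3,4\}$. We show that $\sum_k\ell_km_kP_{2k}(\cos\theta)$ converges uniformly on $[0,\pi/2]$. For $\theta\geq\pi/4$ its terms are $O(k^{-2})$ by \eqref{eq:leg}. For $\theta\leq\pi/4$ and $|s|\le1$, the number $\zeta:=(\cos\theta+is\sin\theta)^2$ satisfies $|\zeta|\leq1$ and $\operatorname{Re}\zeta\geq0$. The partial sums of $\sum(-\zeta)^k$ are then bounded by $2$, and by \eqref{eq:laplace} so are those of $\sum(-1)^kP_{2k}(\cos\theta)$. Dirichlet's test applies to the main term in Lemma~\ref{lem:proj}, and the error term is summable.

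The sum is continuous and agrees with $K_T$ in $L^2$, hence everywhere. Therefore the sum of the contributions \eqref{eq:block} converges uniformly to $d^2$. Within one contribution all terms have the same sign, and their total is $O(k^{(n-5)/2})$ uniformly. So the intermediate partial sums $S_N$ converge uniformly as well.
\end{proof}

\end{document}
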